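# Oracle Covariance Estimation for Functional Data under Markov Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naepels and Panaretos recently proposed the Markov property as a substitute for smoothness in functional data analysis, together with a covariance estimator that enforces it. We ask how much this assumption is worth. For Gaussian curves recorded without noise on a common grid, we show that it is worth as much as knowing the principal components in advance. In every unitarily invariant norm, the risk of the Markov estimator is within universal factors, above and below, of the risk of an oracle that is given the eigenvectors and estimates only the eigenvalues. This holds for every Markov covariance, every grid and every sample size $n\ge2$, with no regularity or conditioning assumption. In particular, the relative error is always of order $n^{-1/2}$ in trace and Hilbert–Schmidt norm, and we obtain its exact order in operator norm. Once $n$ exceeds the logarithm of the effective rank, the estimator is locally minimax in all these norms simultaneously. The equivalence is specific to memory one: for second-order chains it persists in trace norm, but no estimator achieves it in operator norm.

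## 1 Introduction

### 1.1 The value of a structural assumption

The main cost of estimating an unstructured covariance operator lies in its eigenfunctions. From $n$ Gaussian observations, the empirical covariance has relative operator-norm error of order $\sqrt{\mathbf r/n}+\mathbf r/n$, where the effective rank $\mathbf r$ is the trace divided by the largest eigenvalue (Koltchinskii and Lounici, 2017). In trace norm it has no uniform relative rate at all. If the eigenfunctions were known, $\mathbf r$ could be replaced by its logarithm, and the relative trace-norm error would be of order $n^{-1/2}$. A structural assumption can therefore be judged by how much of this gap it closes.

Naepels and Panaretos (2026) argue for the Markov property as such an assumption. Their estimator keeps the three central diagonals of the empirical covariance and fills in the rest by multiplying correlations. Their Theorem 4.1 bounds its $L^2$ error and covers noisy and irregular designs. It requires the number of nodes to be $O(n)$, and its constants depend on the covariance. In the dense, noise-free case it gives no better rate than that of the empirical covariance, and the two estimators have similar $L^2$ errors in their simulations. This leaves open what the constraint gains in estimating the covariance itself.

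The closest dimension-free results concern other structures. Al-Ghattas et al. (2024) treat operators whose variance function is bounded by a multiple of its average and whose kernel decays at a prescribed rate away from the diagonal. For exponential decay on an interval, a suitably tuned taper has relative operator-norm error at most of order $\sqrt{(\log n+\log\mathbf r)/n}$ when $n>\log\mathbf r$. Thresholding is studied by Al-Ghattas et al. (2023). Banded precision matrices are usually analysed under a bounded condition number (Bickel and Levina, 2008), which fails for finely sampled curves. Chen and Sanz-Alonso (2024) allow ill-conditioning, and estimate precision matrices and Cholesky factors under assumptions on the precision operator, with sample complexity polylogarithmic in the grid size. None of these results covers the whole Markov class, in which both the variance and the correlation length may change arbitrarily along the domain.

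### 1.2 Contributions

We obtain three results.

- **The order of the risk at every covariance.** The Markov estimator and the eigenbasis oracle have equivalent risks in every unitarily invariant norm (Theorem 3.1). Thus the order of the risk depends on the covariance only through its spectrum. The operator-norm case is a two-sided counterpart of the Koltchinskii–Lounici theorem (Corollary 3.2). It requires no tuning and has no $\log n$ term.
- **Optimality.** If $n\ge\log\mathbf r$, no estimator improves on this order, even if the covariance is known in advance up to a factor of two (Theorem 4.1).
- **The role of memory one.** For chains of order $d$, the trace-norm bound holds with a factor $\sqrt d$. In Schatten norms of index above two, the oracle risk is unattainable already for $d=2$ (Theorem 5.1).

All proofs are in the appendix.

### 1.3 Background and notation

**Gaussian Markov vectors.** Let $X\sim\mathcal N(0,K)$ in $\mathbb R^p$ be non-degenerate, with variances $\sigma_j^2$ and correlations $\rho_{jk}$. It is Markov if and only if $K^{-1}$ is tridiagonal, or equivalently $\rho_{jk}=\prod_{l=j}^{k-1}\rho_{l,l+1}$ for $j<k$. We denote this class of covariances by $\mathcal M_p$. The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_p$, and $\mathbf r(K)=\operatorname{tr}K/\lambda_1$.

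**Unitarily invariant norms.** A *gauge* is a norm $\Phi$ on $\mathbb R^p$ that is invariant under permutations and sign changes. Shorter vectors are padded with zeros. Applying $\Phi$ to the singular values of a matrix $E$ defines $\|E\|_\Phi$, and every unitarily invariant norm arises in this way. The $\ell_q$ gauge gives the Schatten norm $\|E\|_q$, so that $q=1,2,\infty$ correspond to the trace, Hilbert–Schmidt and operator norms.

Let $\Phi_k(x)$ be the sum of the $k$ largest $|x_j|$. We use two standard facts (Bhatia, 1997, Chapter IV). The first is Ky Fan's principle: if $\Phi_k(x)\le\Phi_k(y)$ for all $k$, then $\Phi(x)\le\Phi(y)$ for every gauge. The second is that, for orthonormal vectors $u_a$,

$$
\Phi\big((u_a^\top Eu_a)_a\big)\le\|E\|_\Phi. \tag{1}
$$

**Conventions.** The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. We put

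$$
\psi(t)=\sqrt{t/n}+t/n .
$$

The variables $\xi,\xi_1,\xi_2,\dots$ are independent copies of $\chi_n^2/n-1$.

## 2 The Markov estimator and the eigenbasis oracle

We observe $n\ge2$ independent copies of $X$. Let $x_j\in\mathbb R^n$ collect their $j$th coordinates, and let $S_{jk}=\langle x_j,x_k\rangle/n$. The Markov estimator is the symmetric matrix with entries

$$
\widehat K_{jk}=S_{jj}\prod_{l=j+1}^k\hat\beta_l\quad(j\le k),\qquad \hat\beta_l=\frac{S_{l-1,l}}{S_{l-1,l-1}}.
$$

It is the maximum likelihood estimator over $\mathcal M_p$. It commutes with rescaling the coordinates and with restricting them to an interval of indices. An unknown mean can be handled by centring, which replaces $n$ by $n-1$.

**Proposition 2.1.** *If $K\in\mathcal M_p$, then $\widehat K=\mathbb E[S\mid\widehat K]$.*

Hence $\widehat K$ is unbiased and at least as good as $S$ for every convex loss. This is a Rao–Blackwell identity for a decomposable model (see Dawid and Lauritzen, 1993, for the sampling theory), and we use it only as a tool. It does not tell us the size of the improvement.

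Our benchmark is an oracle that is given an orthonormal eigenbasis $(\mathbf v_j)$ of $K$ and reports the maximum likelihood estimate $\sum_j(\mathbf v_j^\top S\mathbf v_j)\mathbf v_j\mathbf v_j^\top$. The principal component scores are independent, so its risk is

$$
R_\Phi(K)=\mathbb E\,\Phi(\lambda_1\xi_1,\dots,\lambda_p\xi_p).
$$

## 3 Risk in unitarily invariant norms

### 3.1 Equivalence with the oracle

**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for all $p\ge1$, $n\ge2$, $K\in\mathcal M_p$ and every gauge $\Phi$,*

$$
c\,R_\Phi(K)\;\le\;\mathbb E\|\widehat K-K\|_\Phi\;\le\;C\,R_\Phi(K).
$$

The proof cuts the chain each time the correlation drops to one half. The traces of the resulting blocks are equivalent to the eigenvalues in every gauge. Within a block, a martingale representation of the Cholesky factor controls the error in trace norm, however many points the block contains. Between blocks, the error is propagated by products of estimated correlations, which we show decay geometrically outside rare clusters. The blocks are used only in the analysis.

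**Corollary 3.2.** *In the setting of Theorem 3.1,*

$$
\mathbb E\|\widehat K-K\|_\infty\asymp\max_{j}\lambda_j\left(\sqrt{\frac{\log 2j}{n}}+\frac{\log 2j}{n}\right)\le C\,\|K\|_\infty\,\psi\big(\log 2\mathbf r(K)\big),
$$

*and, for $1\le q<\infty$,*

$$
\frac{c}{\sqrt n}\,\|K\|_q\le\mathbb E\|\widehat K-K\|_q\le C\,\psi(q)\,\|K\|_q .
$$

So the Markov estimator needs of order $\varepsilon^{-2}$ curves to reach a small relative error $\varepsilon$ in trace or Hilbert–Schmidt norm, whatever the process and the grid.

### 3.2 From the grid to the continuum

Let $X$ now be a centred Gaussian Markov process on $[0,1]$ with continuous covariance and covariance operator $\mathbf K$. It is observed on a grid $0=t_1<\dots<t_p=1$, on which its law is non-degenerate. (Nodes of zero variance, such as the origin for Brownian motion, can be deleted and assigned the value zero.) As in Naepels and Panaretos (2026), we extend matrices on the grid to kernels by bilinear interpolation. Write $\widehat{\mathbf K}$ and $\mathbf K^{\rm lin}$ for the operators obtained from the Markov estimator and from the true covariance matrix. Gauges now act on summable sequences and are normalised by $\Phi(1,0,\dots)=1$.

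**Corollary 3.3.** *For every grid, every $n\ge2$ and every gauge, $\mathbb E\|\widehat{\mathbf K}-\mathbf K^{\rm lin}\|_\Phi\asymp R_\Phi(\mathbf K^{\rm lin})$. For fixed $n$, as the mesh tends to zero,*

$$
c\,R_\Phi(\mathbf K)\le\liminf\mathbb E\|\widehat{\mathbf K}-\mathbf K\|_\Phi\le\limsup\mathbb E\|\widehat{\mathbf K}-\mathbf K\|_\Phi\le C\,R_\Phi(\mathbf K).
$$

In this design, then, the number of nodes need not be balanced against the number of curves.

## 4 Local minimax optimality

For $K\in\mathcal M_p$, consider the neighbourhood $\mathcal U(K)=\{K'\in\mathcal M_p: K/2\preceq K'\preceq2K\}$ and its minimax risk

$$
\mathfrak M_\Phi(K)=\inf_{\widetilde K}\ \sup_{K'\in\mathcal U(K)}\mathbb E_{K'}\|\widetilde K-K'\|_\Phi .
$$

The competing estimators $\widetilde K$ may depend on both $K$ and $\Phi$. Put $\bar\xi_j=\min(|\xi_j|,1)$.

**Theorem 4.1.** *For all $p\ge1$, $n\ge2$, $K\in\mathcal M_p$ and every gauge,*

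$$
c\,\mathbb E\,\Phi\big((\lambda_j\bar\xi_j)_j\big)\le\mathfrak M_\Phi(K)\le\sup_{K'\in\mathcal U(K)}\mathbb E_{K'}\|\widehat K-K'\|_\Phi\le C\,R_\Phi(K).
$$

*If $n\ge\log\mathbf r(K)$, the four quantities are equivalent up to universal constants.*

By Jensen's inequality, the left side is at least $c\|K\|_\Phi/\sqrt n$. For a fixed Schatten index $q<\infty$, the estimator is therefore locally minimax without any condition on $n$, with constants depending on $q$.

The lower bound does not follow from the oracle problem, since changing the eigenvalues with the eigenvectors fixed generally destroys the Markov property. We instead perturb diagonal entries of the precision matrix at the points where the chain was cut.

## 5 Longer memory

Naepels and Panaretos (2026) suggest extending their approach to processes with longer memory. On a grid, the natural class is $\mathcal M_p^{(d)}$, the covariances with $(K^{-1})_{jk}=0$ for $|j-k|>d$. The corresponding estimator $\widehat K^{(d)}$ is the covariance of the fitted autoregression: each coordinate is regressed by least squares on its at most $d$ immediate predecessors, and residual sums of squares are divided by $n$.

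**Theorem 5.1.**

1. *If $K\in\mathcal M_p^{(d)}$ and $n>d\ge1$, then, with $W_2$ the quadratic Wasserstein distance,*

$$
\mathbb E\|\widehat K^{(d)}-K\|_1\le\sqrt{\frac{8d}{n}}\,\operatorname{tr}K,\qquad \mathbb E\,W_2^2\big(\mathcal N(0,\widehat K^{(d)}),\mathcal N(0,K)\big)\le\frac{2d}{n}\operatorname{tr}K .
$$

2. *For every $n\ge2$ there is $K\in\mathcal M_{2n}^{(2)}$, with $\|K\|_\infty=1$ and $\mathbf r(K)=n+1$, such that*

$$
\inf_{\widetilde K}\ \sup_{K'\in\mathcal M^{(2)}_{2n},\ K/2\preceq K'\preceq2K}\mathbb E_{K'}\|\widetilde K-K'\|_\infty\ge\frac3{32}.
$$

Throughout the neighbourhood in part 2, the oracle risk is $O(\sqrt{\log n/n})$ in operator norm and $O(n^{1/q-1/2})$ in the Schatten $q$-norm. For every $q>2$, the oracle is thus uniformly consistent while no estimator is. The reason is that a second-order chain can carry one slowly varying component past many weakly dependent ones, each with its own unknown loading on it.

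## 6 Illustration

Consider the Ornstein–Uhlenbeck kernel $e^{-|s-t|/h}$ on $[0,1]$, with $0<h\le1$. It has trace one, and its eigenvalues satisfy $\lambda_j\le2h$ and $\lambda_j\asymp h/(1+h^2j^2)$. The table gives the order of the relative risk on a fine grid.

| Norm | Empirical covariance | Markov estimator |
|---|---|---|
| Trace | at least $1-2nh$ | $n^{-1/2}$ |
| Hilbert–Schmidt | $(nh)^{-1/2}$ (root mean square) | $n^{-1/2}$ |
| Operator | $\psi(1/h)$ | $\psi(\log(2/h))$ |

The entries for the empirical covariance follow, in order, from its rank being at most $n$, from the identity $n\,\mathbb E\|S-K\|_2^2=(\operatorname{tr}K)^2+\|K\|_2^2$, and from the Koltchinskii–Lounici theorem.

The Markov examples simulated by Naepels and Panaretos (2026), namely Brownian motion and $h=1$, have effective rank below two. This is consistent with the similar $L^2$ errors they report. The gain grows without bound as the correlation length shrinks.

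## 7 Concluding remarks

A Markov covariance still depends on two arbitrary functions, and its eigenfunctions vary over an infinite-dimensional family. Nevertheless, not knowing them costs only a constant factor.

Our results assume a correctly specified Gaussian model and a synchronous, noise-free design. They do not replace the bounds of Naepels and Panaretos (2026) for noisy or irregular observations, where the martingale structure used here is lost. We also leave open whether some estimator attains the oracle risk over $\mathcal M_p^{(d)}$, for fixed $d\ge2$, in the Schatten norms with $1<q\le2$.

# Appendix

## A Proofs and technical details

### A.1 Preliminaries

**Chi-squared tails.** There is a universal $c_1>0$ such that, for all $t\ge0$,

$$
\mathbb P(|\xi|>2\psi(t))\le2e^{-t},\qquad \mathbb P(|\xi|>c_1\psi(t))\ge c_1e^{-t}. \tag{2}
$$

The first bound follows from Lemma 1 of Laurent and Massart (2000). For the second, Stirling's formula shows that the density of $\xi$ at $x\ge0$ is at least

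$$
c\sqrt n\,(1+x)^{-1}e^{-n(x-\log(1+x))/2}\ge c\sqrt n\,e^{-2n\min(x,x^2)}.
$$

Integrating over $[x,x+n^{-1/2}]$ gives $\mathbb P(\xi>x)\ge ce^{-8n\min(x,x^2)}$, which suffices. In particular, $\mathbb E|\xi|\asymp\mathbb E\bar\xi\asymp n^{-1/2}$.

**Innovations.** Changing signs of coordinates conjugates $K$ and $\widehat K$ by the same orthogonal matrix. We may therefore assume $\beta_k:=\rho_{k-1,k}\ge0$. Put $y_k=x_k/\sigma_k$ and $s_k=(1-\beta_k^2)^{1/2}$, with $s_1=1$. For $k\ge2$, we have $y_k=\beta_ky_{k-1}+s_kz_k$, where $z_k\sim\mathcal N(0,I_n)$ is independent of the past. Decompose

$$
z_k=\gamma_k\frac{y_{k-1}}{|y_{k-1}|}+\chi_kw_k,\qquad w_k\perp y_{k-1},\quad |w_k|=1,\quad\chi_k\ge0 .
$$

Given the past, $\gamma_k$, $\chi_k$ and $w_k$ are independent. Here $\gamma_k$ is standard normal, $\chi_k^2$ is chi-squared with $n-1$ degrees of freedom, and $w_k$ is symmetric. Set $\gamma_1=0$ and $\chi_1=|y_1|$. For the standardised data, the fitted coefficients and residual standard deviations are

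$$
\hat\beta_k=\beta_k+\frac{s_k\gamma_k}{|y_{k-1}|},\qquad \hat s_k=\frac{s_k\chi_k}{\sqrt n}. \tag{3}
$$

*Proof of Proposition 2.1.* We may take all $\sigma_j=1$. Let $\mathcal T$ be generated by all the pairs $(\gamma_k,\chi_k)$. By (3) and the recursion $|y_k|^2=\hat\beta_k^2|y_{k-1}|^2+n\hat s_k^2$, the matrix $\widehat K$ is $\mathcal T$-measurable. The pairs with index above $k$ are independent of $y_1,\dots,y_k$. Hence $w_k$ remains symmetric given $\mathcal T$ and $y_1,\dots,y_{k-1}$, and

$$
\mathbb E[y_k\mid\mathcal T,y_1,\dots,y_{k-1}]=\hat\beta_ky_{k-1}.
$$

Iterating gives $\mathbb E[S_{jk}\mid\mathcal T]=\widehat K_{jk}$. Now condition on $\widehat K$. ∎

**Blocks.** Let $i_1=1$, and let $i_{a+1}$ be the first $k>i_a$ with $\rho_{i_a,k}\le1/2$, as long as there is one. This produces cut points $i_1<\dots<i_\nu$ and blocks $I_a=\{i_a,\dots,i_{a+1}-1\}$, the last of which ends at $p$. Define

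$$
m_a=\sum_{j\in I_a}\sigma_j^2,\qquad r_a=\rho_{i_a,i_{a+1}},\qquad f_a=(\sigma_j\rho_{j,i_{a+1}})_{j\in I_a},\qquad g_a=(\sigma_j\rho_{i_a,j})_{j\in I_a},
$$

with $r_\nu=0$ and $f_\nu=0$. Then

$$
0\le r_a\le1/2,\qquad |f_a|^2\le m_a,\qquad m_a/4\le|g_a|^2\le m_a .
$$

Writing $K_{[ab]}$ for the $I_a\times I_b$ submatrix, the Markov property gives

$$
K_{[ab]}=f_ag_b^\top\prod_{a<l<b}r_l\qquad(a<b). \tag{4}
$$

Define $\hat r_a,\hat f_a,\hat g_a$ from $\widehat K$ in the same way, using the same deterministic blocks. They satisfy (4) with $\widehat K$ in place of $K$.

The vectors $u_a=g_a/|g_a|$, extended by zero outside $I_a$, are orthonormal. Let $\mathcal F_a$ be generated by the $y_j$ with $j\in I_a\cup\{i_{a+1}\}$, or with $j\in I_\nu$ if $a=\nu$. The notation $(m_a\xi_a)$ stands for the vector indexed by $a$, and similarly for other products.

### A.2 Equivalence with the oracle

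**Proof of the main result.** We use four lemmas, proved at the end of this subsection. The first is a block form of Schur's test.

**Lemma A.1.** *Let $E$ be symmetric, with $\|E_{[ab]}\|_1\le\sqrt{m_am_b}\,h_{ab}$ and $h_{ab}=h_{ba}$. For any positive numbers $v_a$,*

$$
\|E\|_\Phi\le\Phi\big((m_aH_a)\big),\qquad H_a=\sum_bh_{ab}\,v_b/v_a .
$$

*Moreover, $\Phi(m)/4\le\Phi(\lambda)\le5\Phi(m)$ for every gauge.*

**Lemma A.2.** *For $a<b$, a function of $\mathcal F_1,\dots,\mathcal F_a$ and a function of $\mathcal F_b,\dots,\mathcal F_\nu$ have absolute correlation at most $2^{a+1-b}$. If each $G_a\ge0$ is $\mathcal F_a$-measurable, then $\mathbb E\prod_aG_a\le\prod_a(\mathbb EG_a^5)^{1/5}$.*

**Lemma A.3.** *There are $\mathcal F_a$-measurable variables $\varepsilon_a\ge0$ such that*

$$
\|\widehat K_{[aa]}-K_{[aa]}\|_1\le m_a(2\varepsilon_a+\varepsilon_a^2),\qquad |\hat f_a-f_a|\vee|\hat g_a-g_a|\le\sqrt{m_a}\,\varepsilon_a,\qquad|\hat r_a-r_a|\le\varepsilon_a .
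$$

*With $\bar r_a=(1+|\hat r_a|)/2$, there is a universal $\kappa\in(0,1]$ such that $\mathbb Ee^{\kappa n\varepsilon_a^2}\le2$ and $\mathbb E\,\bar r_a^{\,n}\le e^{-2\kappa n}$.*

The last lemma adapts to dependent variables the known description of symmetric norms of independent variables (Montgomery-Smith, 2002; Ibrahimpur and Swamy, 2020). For an integrable random vector $Z$, put $N_Z(t)=\#\{a:|Z_a|>t\}$, so that

$$
\Phi_k(Z)=\int_0^\infty\min(k,N_Z(t))\,dt .
$$

**Lemma A.4.** *Let $Y$ have independent integrable coordinates, and put $F=\mathbb EN_Y$.*

*(a) If $N\ge0$ is integer-valued and $\operatorname{var}N\le5\,\mathbb EN$, then $\mathbb E\min(k,N)\ge\min(k,\mathbb EN)/28$ for all $k\ge1$.*

*(b) Suppose $N_Z\le V$, where $V(t)$ is nonincreasing in $t$, $\mathbb EV\le AF$ and $\operatorname{var}V\le AF$. Then $\mathbb E\Phi(Z)\le C_A\mathbb E\Phi(Y)$, with $C_A$ depending only on the constant $A$.*

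*(c) If $\mathbb E\Phi_k(Z)\ge\mathbb E\Phi_k(Y)$ for all $k$, then $\mathbb E\Phi(Z)\ge c\,\mathbb E\Phi(Y)$.*

*Proof of Theorem 3.1.* The map $x\mapsto\mathbb E\Phi((x_j\xi_j))$ is itself a gauge. By Lemma A.1,

$$
R_\Phi(K)\asymp\mathbb E\Phi\big((m_a\xi_a)\big), \tag{5}
$$

so it suffices to compare the risk with the right side.

*Step 1: errors between blocks.* Let $J$ be the interval of block indices with endpoints $a$ and $b$. Put $\pi_{ab}=\prod_{l\in J}\bar r_l$ and

$$
h_{ab}=8\pi_{ab}\Big(\varepsilon_a+\varepsilon_b+\varepsilon_a\varepsilon_b+\min\Big(1,\sum_{l\in J}\varepsilon_l\Big)\Big).
$$

We claim that $\|\widehat K_{[ab]}-K_{[ab]}\|_1\le\sqrt{m_am_b}\,h_{ab}$. Note that $1\ge\bar r_l\ge\max(1/2,|\hat r_l|,r_l)$. For $a=b$, the claim follows from Lemma A.3.

For $a<b$, let $P$ be the product in (4) and $\widehat P$ its estimate. Both are at most $4\pi_{ab}$ in absolute value, and telescoping gives $|\widehat P-P|\le8\pi_{ab}\sum_{l\in J}\varepsilon_l$. The claim now follows from Lemma A.3 and

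$$
\widehat K_{[ab]}-K_{[ab]}=(\hat f_a\hat g_b^\top-f_ag_b^\top)\widehat P+f_ag_b^\top(\widehat P-P).
$$

Lemma A.1 with the random weights $v_a=1+\varepsilon_a$ gives $\|\widehat K-K\|_\Phi\le\Phi((m_aH_a))$.

*Step 2: control over intervals.* For an interval $J$ of block indices, define

$$
W_J=\max\Big\{0,\ \sum_{l\in J}\Big(\frac{\kappa n\varepsilon_l^2}{5}-1\Big),\ \sum_{l\in J}\frac n5(\log\bar r_l+\kappa)\Big\}.
$$

By Lemma A.3, the exponential of each summand has $L^5$ norm at most $e^{-\kappa/5}$. Lemma A.2 and Markov's inequality yield

$$
\mathbb P(W_J>t)\le2e^{-t-\kappa|J|/5}\qquad(t\ge0). \tag{6}
$$

Let $T_a=1+\max_{J\ni a}W_J$. Every interval $J\ni a$ then satisfies

$$
\sum_{l\in J}\varepsilon_l^2\le\frac{C(T_a+|J|)}{n},\qquad\prod_{l\in J}\bar r_l\le\min\big(1,e^{5T_a/n-\kappa|J|}\big). \tag{7}
$$

*Step 3: $H_a\le C\psi(T_a)$.* Write $\tau=T_a/n$ and $d=|a-b|+1$.

Suppose that $\tau\le1$. Since $T_a\ge1$, (7) gives $\sum_{l\in J}\varepsilon_l^2\le C\tau d$ on the interval from $a$ to $b$, and $\pi_{ab}\le Ce^{-\kappa d}$. Thus $h_{ab}v_b\le C\sqrt\tau\,d^{3/2}e^{-\kappa d}$. Summing over $b$ gives $H_a\le C\sqrt\tau$.

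Suppose that $\tau>1$. Since $h_{ab}\le8\pi_{ab}v_av_b$, we have $H_a\le8\sum_b\pi_{ab}v_b^2$. The inequality $\min(1,x)\le x^{1/\tau}$ and (7) give $\pi_{ab}\le e^{5-\kappa d/\tau}$. For $k\ge1$, the indices $b$ with $(k-1)\tau<d\le k\tau$ lie in an interval that contains $a$ and has at most $2k\tau$ elements. By (7), the sum of $v_b^2$ over them is at most $Ck\tau$. Hence $H_a\le C\tau\sum_kke^{-\kappa(k-1)}\le C\tau$.

*Step 4: the upper bound.* Put $Z_a=c_1m_a\max_{J\ni a}\psi(W_J)$. As $\psi$ is increasing and subadditive,

$$
\|\widehat K-K\|_\Phi\le C\psi(1)\Phi(m)+C\Phi(Z).
$$

By Jensen's inequality, $\psi(1)\Phi(m)\le C\,\mathbb E\Phi((m_a\xi_a))$.

For the second term, let $F(t)=\sum_a\mathbb P(m_a|\xi|>t)$. For integers $j,k\ge0$, let

$$
V_{jk}(t)=\sum_a\mathbf 1\{c_1m_a\psi(W_{[a-j,\,a+k]})>t\},
$$

where the sum is over those $a$ for which the interval lies in $[1,\nu]$. Then $V=\sum_{j,k}V_{jk}$ is nonincreasing and dominates $N_Z$. By (2) and (6),

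$$
\mathbb EV_{jk}\le Ce^{-\kappa(j+k)/5}F .
$$

By Lemma A.2, two summands of $V_{jk}$ whose indices differ by $j+k+l$, with $l\ge1$, have correlation at most $2^{1-l}$. Therefore $\operatorname{var}V_{jk}\le(5+2j+2k)\,\mathbb EV_{jk}$. Summing the means and the standard deviations gives $\mathbb EV\le CF$ and $\operatorname{var}V\le CF$. Lemma A.4(b) now yields $\mathbb E\Phi(Z)\le C\,\mathbb E\Phi((m_a\xi_a))$.

*Step 5: the lower bound.* Now put $Z_a=u_a^\top(\widehat K-K)u_a$, which is $\mathcal F_a$-measurable. By (1), $\|\widehat K-K\|_\Phi\ge\Phi(Z)$. Gaussian regression gives

$$
\mathbb E[S_{[aa]}\mid y_{i_a}]=K_{[aa]}+\big(|y_{i_a}|^2/n-1\big)g_ag_a^\top .
$$

Since $|y_{i_a}|$ is a function of $\widehat K_{[aa]}$, Proposition 2.1 applied to $I_a$ shows that

$$
\mathbb E\big[Z_a\,\big|\,|y_{i_a}|\big]=|g_a|^2\big(|y_{i_a}|^2/n-1\big).
$$

By Jensen's inequality, $\mathbb E(|Z_a|-\tau)_+\ge\mathbb E(m_a|\xi|/4-\tau)_+$ for all $\tau\ge0$.

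Lemma A.2 gives $\operatorname{var}N_Z\le5\,\mathbb EN_Z$. Fix $k$ and let $\tau=\inf\{t\ge0:\mathbb EN_Z(t)\le k\}$. By Lemma A.4(a),

$$
\begin{aligned}
28\,\mathbb E\Phi_k(Z)&\ge\int_0^\infty\min(k,\mathbb EN_Z(t))\,dt=k\tau+\sum_a\mathbb E(|Z_a|-\tau)_+\\
&\ge k\tau+\sum_a\mathbb E(m_a|\xi_a|/4-\tau)_+\ge\tfrac14\,\mathbb E\Phi_k\big((m_a\xi_a)\big).
\end{aligned}
$$

Lemma A.4(c) and (5) complete the proof. ∎

*Proof of Corollary 3.2.* For $q<\infty$, Jensen's inequality gives

$$
\|K\|_q\,\mathbb E|\xi|\le\mathbb E\Big(\sum_j|\lambda_j\xi_j|^q\Big)^{1/q}\le\|K\|_q\,(\mathbb E|\xi|^q)^{1/q},
$$

and $(\mathbb E|\xi|^q)^{1/q}\le C\psi(q)$ by (2).

Let $M=\max_j\lambda_j\psi(\log2j)$. The lower bound in (2) and independence give $\mathbb E\max_{l\le j}|\xi_l|\ge c\psi(\log2j)$, so $\mathbb E\max_j\lambda_j|\xi_j|\ge cM$. For $u\ge2$ we have $\psi(ut)\le u\psi(t)$, and hence

$$
\mathbb P\big(\max_j\lambda_j|\xi_j|>2uM\big)\le2\sum_j(2j)^{-u}\le C2^{-u}.
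$$

This gives the matching upper bound. The bound in terms of $\mathbf r=\mathbf r(K)$ follows from $\lambda_j\le\lambda_1\min(1,\mathbf r/j)$ and from $\log2j\le(2j/\mathbf r)\log2\mathbf r$ for $j\ge\mathbf r$. ∎

*Proof of Corollary 3.3.* Let $G$ be the Gram matrix in $L^2[0,1]$ of the piecewise linear nodal basis, and let $D$ be the diagonal matrix of the integrals of these functions. A cell of length $h$ contributes $\frac h6\begin{pmatrix}2&1\\1&2\end{pmatrix}$ to $G$ and $\frac h2I_2$ to $D$. Thus $D/3\preceq G\preceq D$.

The interpolant of a matrix $E$ has the nonzero singular values of $G^{1/2}EG^{1/2}$. These lie between $1/3$ and $1$ times those of $D^{1/2}ED^{1/2}$. The first claim follows by applying Theorem 3.1 to the Markov vector $D^{1/2}(X(t_j))_j$.

As the mesh tends to zero, the interpolated process satisfies $\mathbb E\|X^{\rm lin}-X\|_{L^2}^2\to0$, by continuity of the covariance. Therefore

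$$
\|\mathbf K^{\rm lin}-\mathbf K\|_1\le\mathbb E\big[\|X^{\rm lin}-X\|_{L^2}\big(\|X^{\rm lin}\|_{L^2}+\|X\|_{L^2}\big)\big]\to0 .
$$

This trace norm bounds $\|\mathbf K^{\rm lin}-\mathbf K\|_\Phi$. By Lidskii's inequality it also bounds the $\ell_1$ distance between the ordered spectra, and hence $|R_\Phi(\mathbf K^{\rm lin})-R_\Phi(\mathbf K)|$, since $\mathbb E|\xi|\le1$. ∎

**Proofs of the technical lemmas.**

*Proof of Lemma A.1.* For $a<b$, take a singular value decomposition of $E_{[ab]}$. To each pair of singular vectors $x,y$, extended by zero, apply

$$
\pm(xy^\top+yx^\top)\preceq t\,xx^\top+t^{-1}yy^\top,\qquad t=\sqrt{m_a/m_b}\;v_b/v_a .
$$

On the diagonal blocks use $\pm E_{[aa]}\preceq|E_{[aa]}|$. Summing gives $\pm E\preceq B$, where $B$ is block diagonal and positive semidefinite, with $\operatorname{tr}B_{[aa]}\le m_aH_a$.

Applying (1) to $B$ and an eigenbasis of $E$ gives $\|E\|_\Phi\le\|B\|_\Phi$. Any $k$ eigenvalues of $B$ come from at most $k$ blocks, so Ky Fan's principle gives $\|B\|_\Phi\le\Phi((m_aH_a))$.

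For $E=K$, (4) allows $h_{aa}=1$ and $h_{ab}=2^{1-|a-b|}$ for $a\ne b$. With $v_a=1$, this gives $\Phi(\lambda)\le5\Phi(m)$. Conversely, $K_{[aa]}-g_ag_a^\top$ is a conditional covariance, so $u_a^\top Ku_a\ge|g_a|^2\ge m_a/4$. Now apply (1). ∎

*Proof of Lemma A.2.* By the Markov property, the covariance of the two functions equals the covariance of their conditional expectations given $y_{i_{a+1}}$ and $y_{i_b}$, respectively. These two vectors are standard Gaussian, with cross-covariance $\rho I_n$ and $0\le\rho\le2^{a+1-b}$. By Gebelein's inequality, functions of them have absolute correlation at most $\rho$.

For the second claim we use Theorem 1(i) of Chen, Dafnis and Paouris (2015). It states that if centred, jointly Gaussian vectors $\Xi_a$ have joint covariance $T\preceq\operatorname{diag}(p_aT_{aa})$, then

$$
\mathbb E\prod_aG_a(\Xi_a)\le\prod_a\big(\mathbb EG_a(\Xi_a)^{p_a}\big)^{1/p_a}
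$$

for all measurable $G_a\ge0$. Let $\Xi_a$ list the variables that generate $\mathcal F_a$. The first claim, applied to linear forms, verifies the hypothesis with $p_a=1+2\sum_{l\ge1}2^{1-l}=5$. ∎

*Proof of Lemma A.3.* First consider any Markov vector with unit variances. Let $\ell_k$ and $\hat\ell_k$ be the rows of the lower triangular Cholesky factors of its covariance and of the Markov estimator. With $e_k$ the coordinate vectors,

$$
\ell_k=\beta_k\ell_{k-1}+s_ke_k,\qquad\hat\ell_k=\hat\beta_k\hat\ell_{k-1}+\hat s_ke_k,\qquad|\ell_k|=1,\qquad|\hat\ell_k|=|y_k|/\sqrt n .
$$

Put $\Delta_k=\hat\ell_k-\ell_k$ and $\varphi_k=\hat\ell_k/|\hat\ell_k|$. The random denominator in (3) cancels:

$$
(\hat\beta_k-\beta_k)\hat\ell_{k-1}=s_k\gamma_k\varphi_{k-1}/\sqrt n .
$$

Solving the resulting recursion for $\Delta_k$ gives

$$
\sqrt n\,\Delta_k=\sum_{j=2}^k\ell_{kj}\gamma_j\varphi_{j-1}+\sum_{j=1}^k\ell_{kj}(\chi_j-\sqrt n)e_j=:M+M',\qquad\sum_j\ell_{kj}^2=1 .
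$$

The coefficients $\ell_{kj}$ are deterministic, and the unit vector $\varphi_{j-1}$ is determined before $\gamma_j$.

Let $\Gamma(v,x)=v^{-1/2}e^{|x|^2/(2v)}$. For a unit vector $\varphi$, a standard normal $\gamma$ and $\alpha^2<v$, Gaussian integration gives

$$
\mathbb E\,\Gamma(v,x+\alpha\gamma\varphi)\le\Gamma(v-\alpha^2,x).
$$

Iterating backwards yields $\mathbb E\,\Gamma(2,M)\le1$, that is, $\mathbb Ee^{|M|^2/4}\le\sqrt2$. Next, $|M'|^2$ is a convex combination of the variables $(\chi_j-\sqrt n)^2$. Each satisfies $\mathbb Ee^{c(\chi_j-\sqrt n)^2}\le2$, by concentration of the Gaussian norm. Together these give

$$
\mathbb Ee^{cn|\Delta_k|^2}\le2\quad\text{for all }k. \tag{8}
$$

Now apply this construction to the standardised subchain that generates $\mathcal F_a$. Define

$$
\varepsilon_a=\Big(m_a^{-1}\sum_{j\in I_a}\sigma_j^2|\Delta_j|^2\Big)^{1/2}+2|\Delta_{i_a}|+2|\Delta_{i_{a+1}}|,
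$$

omitting the last term if $a=\nu$. By (8) and convexity, $\mathbb Ee^{cn\varepsilon_a^2}\le2$.

Let $L$ and $\widehat L$ have rows $\sigma_j\ell_j$ and $\sigma_j\hat\ell_j$ for $j\in I_a$. Then $\|L\|_2=\sqrt{m_a}$ and $\|\widehat L-L\|_2\le\sqrt{m_a}\,\varepsilon_a$. The bound on the diagonal block follows from

$$
\|\widehat L\widehat L^\top-LL^\top\|_1\le\|\widehat L-L\|_2\big(\|\widehat L\|_2+\|L\|_2\big). \tag{9}
$$

The other three bounds follow from $|\varphi_k-\ell_k|\le2|\Delta_k|$ and the identities

$$
(\hat g_a)_j=\sigma_j\langle\hat\ell_j,\varphi_{i_a}\rangle,\qquad(\hat f_a)_j=\sigma_j\langle\hat\ell_j,\varphi_{i_{a+1}}\rangle,\qquad\hat r_a=\langle\varphi_{i_a},\varphi_{i_{a+1}}\rangle .
$$

It remains to bound $\mathbb E\bar r_a^{\,n}$ for $a<\nu$, since $\bar r_\nu=1/2$. If $\varepsilon_a\le1/4$, then $\bar r_a\le7/8$. Hence $\mathbb E\bar r_a^{\,n}\le(7/8)^n+2e^{-cn}$, which suffices for all $n$ above a universal $n_0$.

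For $2\le n\le n_0$, Proposition 2.1 shows that $\hat r_a$ is a conditional expectation of $\langle y_{i_a},y_{i_{a+1}}\rangle/(|y_{i_a}||y_{i_{a+1}}|)$. As $n\ge2$, the expected absolute value of this ratio is less than one, and it is continuous in $r_a\in[0,1/2]$. It is therefore at most some $\vartheta_n<1$, and $\mathbb E\bar r_a^{\,n}\le(1+\vartheta_n)/2$. Decreasing $\kappa$ covers these finitely many values of $n$. ∎

*Proof of Lemma A.4.* For (a), let $\mu=\mathbb EN>0$. The Paley–Zygmund inequality gives $\mathbb P(N\ge\mu/2)\ge\mu/(4\mu+20)$. On this event, $N\ge\max(1,\mu/2)$. The claim follows by treating $\mu\le2$ and $\mu>2$ separately.

For the other parts we may assume $Y\not\equiv0$. Put $Q_k=\int_0^\infty\min(k,F(t))\,dt$ and $\omega_k=Q_k-Q_{k-1}$. The sequence $\omega$ is nonnegative and nonincreasing, so $\Phi_k(\omega)=Q_k$. By (a), $\mathbb E\Phi_k(Y)\ge Q_k/28$. Let $Y^*$ be the decreasing rearrangement of $(|Y_a|)$. Jensen's inequality and Ky Fan's principle give

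$$
\mathbb E\Phi(Y)\ge\Phi(\mathbb EY^*)\ge\Phi(\omega)/28 . \tag{10}
$$

Under the hypothesis of (b), define

$$
\Lambda=\sup_{t:\,F(t)>1}\frac{V(t)}{F(t)},\qquad\Lambda'=\frac1{Q_1}\int_{\{F\le1\}}V(t)\,dt,
$$

where an empty supremum is zero. Then $\Phi_k(Z)\le(1+\Lambda+\Lambda')Q_k$ for all $k$ simultaneously, and $\mathbb E\Lambda'\le A$.

For $j\ge0$, let $t_j$ be the infimum of $\{t:2^j<F(t)\le2^{j+1}\}$ whenever this set is nonempty. Right continuity gives $F(t_j)\le2^{j+1}$. Since $V$ is nonincreasing,

$$
\Lambda\le\sup_j2^{-j}V(t_j)\le2A+\sum_j2^{-j}|V(t_j)-\mathbb EV(t_j)| .
$$

Hence $\mathbb E\Lambda\le2A+\sqrt{2A}\sum_j2^{-j/2}$, and Ky Fan's principle gives

$$
\mathbb E\Phi(Z)\le C_A\Phi(\omega). \tag{11}
$$

Together with (10), this proves (b).

For (c), the argument for (10) gives $\mathbb E\Phi(Z)\ge\Phi(\omega)/28$. Applying (11) to $Y$ itself, with $V=N_Y$ and $A=1$, gives $\mathbb E\Phi(Y)\le C\Phi(\omega)$. ∎

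### A.3 Local minimax optimality

*Proof of Theorem 4.1.* Every $K'\in\mathcal U(K)$ has $\lambda_j(K')\le2\lambda_j$, so the upper bound follows from Theorem 3.1.

For the lower bound, apply Lemma A.1 to the gauge $x\mapsto\mathbb E\Phi((x_j\bar\xi_j))$. By the triangle inequality, we can take $\mathcal A$ to be either the odd or the even block indices so that

$$
\mathbb E\Phi\big((m_a\bar\xi_a)_{a\in\mathcal A}\big)\ge\tfrac1{10}\,\mathbb E\Phi\big((\lambda_j\bar\xi_j)\big). \tag{12}
$$

*Step 1: a Markov submodel.* Let $U_a=X_{i_a}/\sigma_{i_a}$, with $U_0=0$ and $r_0=0$, and let $\varsigma_a=1-r_{a-1}^2\ge3/4$. Under $K$, the chain $U$ has transitions $\mathcal N(r_{a-1}U_{a-1},\varsigma_a)$.

Take $\theta_a\in[-\delta,\delta]$ for $a\in\mathcal A$, and $\theta_a=0$ otherwise. Define $K_\theta$ by replacing these transitions with $\mathcal N(e^{\theta_a}r_{a-1}U_{a-1},\,e^{\theta_a}\varsigma_a)$ and keeping the conditional law of $X$ given $U$. The log density ratio with respect to $\mathcal N(0,K)$ is

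$$
-\frac12\sum_a\Big(\theta_a+\frac{(e^{-\theta_a}-1)U_a^2+(e^{\theta_a}-1)r_{a-1}^2U_{a-1}^2}{\varsigma_a}\Big). \tag{13}
$$

There are no cross terms, so $K_\theta^{-1}-K^{-1}$ is diagonal and $K_\theta\in\mathcal M_p$. Under $K$, the covariance of $U$ has operator norm at most $3$. Thus $\|K^{1/2}K_\theta^{-1}K^{1/2}-I\|_\infty\le C\delta$. We fix a universal $\delta\le1/3$ small enough that all $K_\theta$ lie in $\mathcal U(K)$.

For $a\in\mathcal A$, the transition out of $U_a$ is unchanged. So is the conditional law of $X_{I_a}$ given $U_a$. Therefore

$$
u_a^\top K_\theta u_a=\text{const}+|g_a|^2\big(e^{2\theta_a}r_{a-1}^2\operatorname{var}_\theta U_{a-1}+e^{\theta_a}\varsigma_a\big). \tag{14}
$$

This depends only on $\theta_1,\dots,\theta_a$, and its derivative in $\theta_a$ is at least $m_a/8$.

*Step 2: the posterior.* Give the $\theta_a$, $a\in\mathcal A$, independent uniform priors. By (13), they are also independent given the data, with log-likelihoods

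$$
\mathcal L_a(\theta)=-\frac{n\theta}2-\frac{e^{-\theta}|y_{i_a}|^2+e^{\theta}r_{a-1}^2|y_{i_{a-1}}|^2}{2\varsigma_a}.
$$

Let $\Omega_a$ be the event, determined by the data, that both of the following hold:

- $cn\le-\mathcal L_a''\le Cn$ on $[-\delta,\delta]$;
- $|\mathcal L_a'(\theta^\circ)|\le C\sqrt n$ for some $\theta^\circ\in[-\delta/2,\delta/2]$.

Under every $K_\theta$, each $|y_{i_a}|^2$ is a chi-squared variable with $n$ degrees of freedom, multiplied by a number in $[1/2,2]$. For suitable constants, the first condition thus has probability at least $7/8$. The score at the true value has second moment $-\mathbb E\mathcal L_a''(\theta_a)\le Cn$, so it is at most $C\sqrt n$ in absolute value with probability at least $7/8$. Since $|\theta_a|\le\delta/2$ with prior probability $1/2$, we obtain $\mathbb P(\Omega_a)\ge1/4$.

On $\Omega_a$, Taylor's formula gives $\int_{-\delta}^{\delta}e^{\mathcal L_a(\theta)-\mathcal L_a(\theta^\circ)}d\theta\le C/\sqrt n$. It then shows that the posterior density is at least $c\sqrt n\,e^{-Cn(\theta-\theta^\circ)^2}$ on $[-\delta,\delta]$.

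For $x\le\delta/4$, an interval of length at most $2x$ misses one of the two intervals $\theta^\circ\pm(x,\,x+\delta/(4\sqrt n)]$, both of which lie in $[-\delta,\delta]$. Its complement therefore has posterior probability at least $ce^{-Cnx^2}$.

*Step 3: the Bayes risk.* Take any estimator $\widetilde K$ of finite Bayes risk, and put $Z_a=u_a^\top(\widetilde K-K_\theta)u_a$ for $a\in\mathcal A$. Condition on the data and on $(\theta_b)_{b<a}$. By (14), this determines $Z_b$ for $b<a$, and the set of $\theta_a$ with $|Z_a|\le\eta t$ is an interval of length at most $16\eta t/m_a$.

By (2), $\mathbb P(\bar\xi>v)\le2e^{-nv^2/16}\mathbf 1\{v<1\}$. For a small universal $\eta>0$, Step 2 therefore gives, for all $t\ge0$,

$$
\mathbb P\big(|Z_a|>\eta t\,\big|\,\text{data},(\theta_b)_{b<a}\big)\ge c\,\mathbf 1_{\Omega_a}\,\mathbb P(m_a\bar\xi>t).
$$

Given the data, $N_Z(\eta t)$ thus stochastically dominates a sum of independent Bernoulli variables with these parameters. Apply Lemma A.4(a) to that sum and integrate over $t$. Taking $(\bar\xi_a)$ independent of everything else, we get

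$$
\mathbb E[\Phi_k(Z)\mid\text{data}]\ge c\int_0^\infty\min\Big(k,\sum_{a\in\mathcal A}\mathbf 1_{\Omega_a}\mathbb P(m_a\bar\xi>t)\Big)dt\ge c\,\mathbb E_{\bar\xi}\,\Phi_k\big((\mathbf 1_{\Omega_a}m_a\bar\xi_a)_{a\in\mathcal A}\big).
$$

Average over the data, using the convexity of $\Phi_k$ and $\mathbb P(\Omega_a)\ge1/4$. This gives $\mathbb E\Phi_k(Z)\ge c\,\mathbb E\Phi_k((m_a\bar\xi_a)_{a\in\mathcal A})$ for all $k$. Lemma A.4(c), (1) and (12) yield the lower bound.

*Step 4: removing the truncation.* We have $|\xi|\le9\bar\xi+(\xi-9)_+$. Also $\mathbb Ee^{n\xi/4}=(\sqrt2e^{-1/4})^n\le e^{n/10}$, which implies $\mathbb E(\xi-9)_+\le e^{-2n}$. If $\mathbf r(K)\le e^n$, then

$$
\mathbb E\Phi\big((\lambda_j(\xi_j-9)_+)\big)\le\Phi(e_1)\lambda_1e^{-n}\le C\,\Phi(e_1)\lambda_1\mathbb E\bar\xi\le C\,\mathbb E\Phi\big((\lambda_j\bar\xi_j)\big).
$$

Hence $R_\Phi(K)\le C\,\mathbb E\Phi((\lambda_j\bar\xi_j))$. ∎

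### A.4 Longer memory

*Proof of Theorem 5.1, part 1.* Let $L$ and $\widehat L$ be the lower triangular Cholesky factors of $K$ and $\widehat K^{(d)}$. Their rows satisfy

$$
\ell_k=\sum_j\beta_{kj}\ell_j+s_ke_k,\qquad\hat\ell_k=\sum_j\hat\beta_{kj}\hat\ell_j+\hat s_ke_k .
$$

Here $j$ runs over the $d_k=\min(d,k-1)$ predecessors of $k$, and $\beta_{kj}$ and $s_k$ are the true regression coefficients and residual standard deviation. By induction and the normal equations, the Gram matrix of at most $d+1$ consecutive rows of $\widehat L$ is the corresponding submatrix of $S$. In particular, $\mathbb E\|\widehat L\|_2^2=\operatorname{tr}K$.

Given $x_1,\dots,x_{k-1}$, the $\hat\beta_{kj}$ are unbiased, and $n\hat s_k^2/s_k^2$ is chi-squared with $n-d_k$ degrees of freedom. Let $\mu_l$ be the mean norm of a standard Gaussian vector in $\mathbb R^l$. Taking expectations in the recursion gives

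$$
\mathbb E\widehat L=L\operatorname{diag}(\alpha_k),\qquad\alpha_k=\mu_{n-d_k}/\sqrt n .
$$

Since $\mu_l\mu_{l+1}=l$ and $\mu_{l+1}\le\sqrt{l+1}$, we have $\alpha_k\ge\mu_{n-d}/\sqrt n\ge1-d/n$. Consequently,

$$
\mathbb E\|\widehat L-L\|_2^2=2\sum_k(1-\alpha_k)|Le_k|^2\le\frac{2d}n\operatorname{tr}K .
$$

The trace-norm bound follows from (9) and the Cauchy–Schwarz inequality. The Wasserstein bound follows by applying $L$ and $\widehat L$ to the same standard Gaussian vector. This is the synchronous coupling studied by Gunasingam and Wong (2024). ∎

*Proof of Theorem 5.1, part 2.* Let $U\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, with $\Sigma_{jk}=2^{-|j-k|/n}$, and let $\zeta\sim\mathcal N(0,I_n)$ be independent of $U$. Let $K_\theta$ be the covariance of

$$
X_{2j-1}=U_j/\sqrt n,\qquad X_{2j}=\theta_jU_j+\zeta_j\qquad(1\le j\le n).
$$

Since $U$ is Markov, $K_\theta\in\mathcal M_{2n}^{(2)}$. The matrix $K=K_0$ has operator norm $1$ and trace $n+1$.

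Take $\theta_j=\pm1/(4\sqrt n)$. In the whitened coordinates $(\Sigma^{-1/2}U,\zeta)$, passing from $K_0$ to $K_\theta$ applies a map $I+B$, where

$$
\|B\|_\infty\le\|\operatorname{diag}(\theta)\Sigma^{1/2}\|_2=|\theta|=1/4 .
$$

Hence $\frac9{16}K\preceq K_\theta\preceq\frac{25}{16}K$.

Let $v$ be the unit vector with entries $n^{-1/2}$ in the odd positions. Then $(K_\theta v)_{2j}=\theta_j\bar\Sigma_j$, where $\bar\Sigma_j=n^{-1}\sum_k\Sigma_{jk}\ge1/2$. Given an estimator $\widetilde K$, put $\tilde\theta_j=(\widetilde Kv)_{2j}/\bar\Sigma_j$. Then

$$
\|\widetilde K-K_\theta\|_\infty\ge\frac12|\tilde\theta-\theta|\ge\frac1{2\sqrt n}\sum_j|\tilde\theta_j-\theta_j| .
$$

If two parameters differ in one sign, the laws of the sample have Kullback–Leibler divergence $\frac n2(2\sqrt n)^{-2}=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under the uniform prior on the signs, Assouad's argument therefore gives $\mathbb E|\tilde\theta_j-\theta_j|\ge\frac34\cdot\frac1{4\sqrt n}$ for each $j$. Summing over $j$ yields $3/32$. ∎
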